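# On Incentivized Exploration with External Information: A Short Proof by Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakarov, Cohen and Srebro [2026] showed that when agents hold information hidden from the principal, incentive-compatible advice can be stuck with linear regret, even though a general policy has sublinear regret against all agents who avoid dominated actions. We give a short proof of this separation. The principal follows one deterministic rule, and one inequality verifies the incentives in all rounds.

## 1 Introduction

A recommendation platform learns the value of an action only when some user agrees to take it. Kremer et al. [2014] modeled this as a bandit problem in which a principal advises a stream of myopic agents, and showed that the principal can induce exploration by keeping the history to itself. Chakarov et al. [2026] give the agents **external information** as well. For instance, an agent may have seen the history without the principal knowing.

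Their central result (their Theorem 3) separates two approaches to this setting. A principal whose advice must be *incentive compatible* (IC), or *strongly* so (SIC), for everything the agent might know can suffer linear regret. On the same instance, a principal who sends arbitrary messages can achieve sublinear regret, assuming only that agents are *Pareto-optimal* (PO), that is, that they avoid dominated actions.

The work in their proof lies in the positive part. It builds a multi-stage threshold schedule for agents without external information and checks its incentives stage by stage. It then modifies the schedule so that each stage repeats until someone complies. Finally, it averages over the stage that an uninformed agent might be facing. This last step is delicate: informed agents comply or refuse depending on the rewards, so the stage is correlated with the rewards.

We use a single rule instead: *name action 2 unless the history proves that action 1 is optimal.* This rule withdraws action 2 only when it is no better than action 1. Whatever earlier agents have uncovered can therefore only strengthen the case for following the message "2", and we never need to compute how far exploration has progressed.

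### 1.1 Our Contributions

- **A short proof of the separation.** Theorem 1 establishes all three parts of the result on an instance with six reward vectors, with explicit regret bounds $T/15$ and $3$. Its complete proof is in Section 4.1 and uses only the definitions.
- **The original instance.** The separation is an existence statement, so we are free to choose the instance. Still, after one message is changed, the same rule and argument handle the instance of Chakarov et al. (Theorem 2).
- **Advice without incentive constraints.** The original lower bounds are proved for IC and SIC advice policies. On another instance, we prove the separation against all advice policies (Theorem 3).

The last two results are complements and are not needed for Theorem 1.

### 1.2 Related Work

The closest work is Chakarov et al. [2026], whose proof is the only one we know. The model, the coin that decides whether an agent sees the history, the lower-bound argument in Theorems 1 and 2, and the idea of waiting for an uninformed agent are all theirs. We replace their policy and its incentive analysis.

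Pooling exploration with exploitation under one message is due to Kremer et al. [2014]. So is the observation that, with two actions, only the constraint for the a priori worse action needs checking; see also Mansour et al. [2020] and Slivkins [2019, Chapter 11]. Cohen and Mansour [2019] studied a three-valued first action alongside two-valued alternatives, without external information, and our instance borrows that shape. Our rule is a case of the standard optimism principle for bandits [Lattimore and Szepesvári, 2020].

Immorlica et al. [2019] study exploration with private types. Theorem 3 builds on a phenomenon familiar from persuasion of a privately informed receiver, where useful messages can outnumber actions [Kolotilin et al., 2017; Guo and Shmaya, 2019].

## 2 Model

We state the model of Chakarov et al. [2026] for two actions and one common prior, which they call a *Bayesian instance*. Independent rewards $R_1,R_2\in[0,1]$ are drawn once and stay fixed for $T$ rounds. The history $h_t$ lists the action-reward pairs from before round $t$.

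**Principal Policies.** A *general policy* draws a message $\sigma_t$ from a distribution determined by $t$ and $h_t$. An *advice policy* uses only the messages $1$ and $2$.

**Agent Behavior Policies.** Agent $t$ knows the prior, the principal policy and $t$. The agent sees $\sigma_t$ and a signal $f_t$ that is hidden from the principal. A *behavior policy* maps $(\sigma_t,f_t)$ to an action $a_t$. The resulting regret is
$$\mathbb E\Big[\sum_{t=1}^T\big(\max\{R_1,R_2\}-R_{a_t}\big)\Big].$$

**Notation.** Write $D=R_2-R_1$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The *gain* of agent $t$ is
$$g_t(\sigma,f)=\mathbb E[D\mid\sigma_t=\sigma,\ f_t=f].$$
It depends on the principal policy and on the behavior policies of earlier agents. We evaluate it only at pairs that can occur, and we ignore null sets when rewards are continuous.

## 3 Notions of Agent Behavior

**Definition 1 (Incentive-Compatible Advice).** Compute $g_t$ assuming that earlier agents followed their advice. Advice $2$ is IC in round $t$ if $g_t(2,f)\ge0$ for every $f$. Advice $1$ is IC if $g_t(1,f)\le0$ for every $f$. The advice is SIC if the inequalities are strict. An (S)IC advice policy sends only (S)IC advice. An (S)IC behavior policy follows such advice, and otherwise plays an undominated action.

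**Definition 2 (Pareto-optimal Behavior).** Fix a principal policy and proceed by induction on $t$. An action is *dominated* at $(\sigma,f)$ if the other action has at least as high a conditional expected reward under every sequence of PO behavior policies for agents $1,\dots,t-1$, and a strictly higher one under some such sequence. A behavior policy is PO if it never plays a dominated action.

We use Definition 2 only through the following immediate consequence.

**Observation 1.** *If $g_t(\sigma,f)>0$ under every sequence of earlier PO behavior policies, then a PO agent plays action 2 at $(\sigma,f)$. If $g_t(\sigma,f)<0$ under every such sequence, the agent plays action 1.*

The SIC, IC or PO *regret* of a principal policy is the supremum of its regret over sequences of behavior policies of that type.

## 4 Separating Incentive Compatibility from Pareto-optimality

### 4.1 The Main Theorem

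**Example 1.** Let $R_1$ be uniform on $\{0.1,\,0.5,\,1\}$ and let $R_2\sim\operatorname{Bern}(0.4)$. For each agent, an independent fair coin decides whether the agent is *informed* ($f_t=h_t$) or *uninformed* ($f_t=\bot$).

Here an agent who learns that $R_1=0.5$ prefers action 1, while an agent who learns only that $R_1<1$ prefers action 2.

**Theorem 1** (Theorem 3 of Chakarov et al. [2026], with explicit bounds). *There is a Bayesian instance with external information in which, for every $T$,*

1. *every SIC advice policy has SIC regret at least $T/15$;*
2. *every IC advice policy has IC regret at least $T/15$;*
3. *some general policy, not depending on $T$, has PO regret at most $3$.*

*Proof.* Take Example 1. Since $\mathbb E[D]<0$, agent 1 plays action 1 under all three notions. Until action 2 is played, nothing in the interaction depends on $R_2$. So, whatever the message, an informed agent $t\ge2$ has gain
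$$g_t=\begin{cases}0.4-R_1&\text{if action 2 has not been tried,}\\ D&\text{otherwise.}\end{cases}\tag{1}$$

**(1), (2) (Strong) Incentive Compatibility.** Suppose $R_1=0.5$ and action 2 has not been tried. The next agent may be informed, and then has negative gain by Equation (1). An (S)IC policy must therefore advise action 1, and the agent follows. By induction, action 2 is never tried when $R_1=0.5$. The event $(R_1,R_2)=(0.5,1)$ has probability $2/15$ and costs $1/2$ in each round, so the regret is at least $T/15$.

**(3) Pareto-optimality.** Send $\sigma_1=1$, and for $t\ge2$ send
$$\sigma_t=\begin{cases}1&\text{if the history shows }R_1=1\text{ or }R_2=0,\\ 2&\text{otherwise.}\end{cases}\tag{2}$$
Let $t\ge2$ and fix any PO behavior of the earlier agents. Message 1 is sent only when $D\le0$, and it is always sent when $R_1=1$. Thus the event $\{\sigma_t=2\}$ is obtained from $\{R_1<1\}$ by deleting outcomes on which $D\le0$. Hence
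$$\mathbb E[D;\sigma_t=2]\ \ge\ \mathbb E[D;R_1<1]=\frac{(0.4-0.1)+(0.4-0.5)}{3}>0.\tag{3}$$
Since $\mathbb E[D]<0$, it follows that $\mathbb E[D;\sigma_t=1]<0$. The coin of agent $t$ is independent of $(D,\sigma_t)$, so these are the signs of an uninformed agent's gains. They hold for every earlier PO behavior. By Observation 1, uninformed agents follow the message.

Let $\tau$ be the first uninformed agent after agent 1. Continuing the coin tosses beyond round $T$ if necessary, we have $\mathbb E[\tau]=3$. Agent $\tau$ follows the message, so after round $\tau$ the history shows either that $R_1=1$ or the values of both rewards. From then on, rule (2) names an optimal action, which uninformed agents play. Informed agents also play an optimal action, by Equation (1). Only the first $\tau$ rounds incur regret, each at most $1$, so the PO regret is at most $3$. ∎

*Remark 1.* Neither lower bound is vacuous. Advising the action with the larger $\mathbb E[R_a\mid h_t]$ never meets a tie in Example 1, so this policy is SIC, and hence IC.

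### 4.2 The Original Instance

**Example 2** (Example 3 of Chakarov et al. [2026]). Modify Example 1 by taking $R_1$ uniform on $[0,1]$.

**Theorem 2.** *In Example 2, every (S)IC advice policy has (S)IC regret at least $0.072\,T$, and some general policy has PO regret at most $4$.*

*Proof sketch.* Tell agent 2 whether $R_1<0.75$, and use rule (2) afterwards. Agent 2 discovers $R_2=0$ often enough for the deletion argument behind Equation (3) to apply from round 3 on. Appendix A.1 gives the full proof.

### 4.3 Advice without Incentive Constraints

Theorems 1 and 2 bound the regret of (S)IC advice policies, as the proof of Chakarov et al. does. On these instances the restriction matters, because our successful policies also use only the messages 1 and 2. The wording of their theorem can also be read as covering every advice policy. The next instance gives the separation under that reading too.

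**Example 3.** Let $R_1$ be uniform on $[1/2,1]$ and $R_2$ uniform on $[0,1]$. Agent 1 has no signal, agent 2 sees $R_2$, and all later agents see the history.

**Theorem 3.** *In Example 3, every advice policy has SIC, IC and PO regret at least $T/2048$, and some general policy has PO regret at most $1$.*

*Proof sketch.* If told $R_1$, agent 2 picks the best action and everyone copies it. One bit about $R_1$ does not suffice for this comparison, and no later agent corrects a mistaken choice of action 1. Appendix A.2 gives the full proof.

## 5 Discussion and Future Work

Pareto-optimality requires a guarantee against every reasonable behavior of the earlier agents. Equation (3) provides one directly, because it comes from a comparison of events that holds for all such behaviors. With more than two actions, a message must be compared with several alternatives, and deleting an outcome may help one comparison while hurting another. It would be interesting to know for which priors uninformed agents still follow an optimistic rule.

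## A Proofs from Section 4

### A.1 Proof of Theorem 2

We have $\mathbb E[D]=-0.1$, so agent 1 plays action 1 and Equation (1) holds as before.

**(Strong) Incentive Compatibility.** By Equation (1), an (S)IC policy cannot advise an untried action 2 when $R_1>0.4$. Each round therefore costs at least $0.4\int_{0.4}^1(1-r)\,dr=0.072$ in expectation.

**Pareto-optimality.** Send $\sigma_1=1$. Send $\sigma_2=2$ if $R_1<0.75$ and $\sigma_2=1$ otherwise. Use rule (2) for $t\ge3$.

An uninformed agent 2 who receives message 2 has gain $0.4-0.375>0$. An informed agent 2 has positive gain when $R_1<0.4$. So agent 2 plays action 2 on the event
$$A=\{\text{agent 2 is uninformed},\ R_1<0.75\}\cup\{\text{agent 2 is informed},\ R_1<0.4\},$$
which is independent of $R_2$. Let $B$ be the complement of $A\cap\{R_2=0\}$. For $t\ge3$ and any earlier PO behavior, the event $\{\sigma_t=2\}$ is obtained from $B$ by deleting outcomes on which $D\le0$. Hence
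$$\mathbb E[D;\sigma_t=2]\ge\mathbb E[D;B]=-0.1+0.6\,\mathbb E[R_1;A]=-0.1+0.6\cdot\frac{0.75^2+0.4^2}{4}=0.008375>0.$$
As in Theorem 1, $\mathbb E[D;\sigma_t=1]<0$ and uninformed agents $t\ge3$ follow the message. The last paragraph of that proof now applies with $\tau$ the first uninformed agent after agent 2. The PO regret is at most $\mathbb E[\tau]=4$. ∎

### A.2 Proof of Theorem 3

Since $\mathbb E[D]=-1/4$, agent 1 plays action 1.

**General Policy.** Send $\sigma_2=R_1$ and leave all other messages empty. Agent 2 knows both rewards and plays the better action, which is almost surely unique. Every later agent reads this action from the history and plays it too. Only round 1 incurs regret.

**Advice Policies.** Fix any advice policy and let $m=\mathbb E[R_1\mid\sigma_2]$. This random variable takes at most two values. Since $R_2$ is independent of $(R_1,\sigma_2)$, agent 2 has gain $R_2-m$. So agent 2 plays action 1 when $R_2<m$ and action 2 when $R_2>m$.

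Let $t\ge3$ and suppose that only action 1 has been played. The interaction so far depends on $R_2$ only through the event $R_2<m$. Given the history and all messages $\sigma_1,\dots,\sigma_t$, the reward $R_2$ is therefore uniform on $[0,m]$, with mean at most $1/2<R_1$. Averaging over the messages that agent $t$ has not seen gives $g_t<0$, so this agent plays action 1 as well. All these preferences are strict, so they determine play under each of the three notions.

By induction, everyone plays action 1 when $R_2<m$. The expected regret in each round is thus at least
$$\mathbb E[R_2-R_1;\ R_1<R_2<m]=\tfrac12\,\mathbb E\big[((m-R_1)^+)^2\big]\ge\tfrac18\big(\mathbb E|m-R_1|\big)^2.$$
The last step uses Jensen's inequality and the identity $\mathbb E[(m-R_1)^+]=\frac12\mathbb E|m-R_1|$, which holds because $\mathbb E[m-R_1]=0$.

Finally, $R_1$ has density $2$ and $m$ takes at most two values, so $\mathbb P[|m-R_1|\le x]\le8x$. Hence
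$$\mathbb E|m-R_1|\ge\int_0^{1/8}(1-8x)\,dx=\frac1{16},$$
and the regret is at least $T/2048$. ∎
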